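# Axiomatizing Causal Reasoning without Unique Solutions or Finite Ranges

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern axiomatized the Boolean combinations of statements "if $\vec Y$ were set to $\vec y$, then $X$ would be $x$" for recursive causal models and for models with unique solutions, assuming finite ranges. He left open the case of arbitrary models. Here the language is axiomatized for all three classes, with no restriction on the ranges. It is also determined how large the axioms for arbitrary models must be. For every signature with finite ranges, the optimal number of atomic statements per axiom is found up to an absolute constant factor; for $n$ binary variables it is $\Theta(2^n)$. If all ranges are infinite, it drops to $\Theta(n^2)$. If finite and infinite ranges are mixed, it can be unbounded for a fixed set of five variables. Finally, if a consequent may mention $k$ of $n$ binary variables, then causal axioms of polynomial length suffice exactly when $n-k=O(\log n)$.

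## 1 INTRODUCTION

Structural equations with feedback may have several solutions, or none. The familiar principles of counterfactual reasoning due to Galles and Pearl [1997, 1998] rely on there being exactly one. What should replace them when that assumption is dropped?

Halpern [1998, 2000] studied this question for two languages. In $\mathcal L_{\rm uniq}$, the consequent of a counterfactual is a single equality $X=x$. In $\mathcal L^+$, it is any Boolean combination of equalities. For finite ranges, he axiomatized both languages over recursive models and over models with unique solutions. Over arbitrary models he axiomatized $\mathcal L^+$, and reported that he had not found a complete system for $\mathcal L_{\rm uniq}$.

Later work has gone in other directions. Halpern [2013] and Zhang [2013] compare causal models with Lewis's semantics. Ibeling and Icard [2019] axiomatize acyclic models with infinitely many variables. Barbero [2023] and Beckers [2024] allow nondeterministic equations. Halpern and Peters [2022] handle infinite ranges, using a new inference rule, for generalized models whose outcomes need not come from equations. To my knowledge, the case that Halpern left open has remained open.

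This paper makes three contributions.

1. Halpern's theorem for $\mathcal L_{\rm uniq}$ is extended to arbitrary models and, for all three classes, to arbitrary ranges. Modus ponens remains the only rule.
2. For arbitrary models, I give a system for finite ranges and a system for infinite ranges, and prove that each has optimal *width* (number of atoms per axiom) up to a constant factor. With mixed ranges, there need not be any system of bounded width.
3. For binary variables, the optimal length of axioms is determined, up to a polynomial factor, for every bound on the number of variables in a consequent.

For finite ranges it is easy to write down *some* complete system, by transcribing the semantics into exponentially long formulas. The substance of the result in that case is that exponential size cannot be avoided.

Section 2 gives the definitions, Section 3 the axiom systems, and Section 4 the bounds on their size. Section 5 concludes. The proofs are in the appendix.

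## 2 SYNTAX AND SEMANTICS

The framework is that of [Halpern 1998], with interventions written as sets.

**Causal Models.** A *signature* $\mathcal S$ consists of a finite set $\mathcal U$ of exogenous variables, a set $\mathcal X$ of $n\ge1$ endogenous variables, and a nonempty range $V_Y$ for each variable $Y$. Endogenous ranges have at least two elements and may be infinite. From now on, "variable" means endogenous variable. A *context* $\vec u$ assigns values to $\mathcal U$. A *causal model* gives, for each variable $Y$, a function $F_Y$ that computes a value of $Y$ from the context and the other variables.

An *intervention* $a$ is a partial assignment of values to variables, viewed as a set of pairs $(X,x)$. The variables it does not set are *free* in $a$. I write $a+(X,x)$ for the result of setting a free variable, and $a-X$ for the result of freeing $X$. A *point* is an intervention with no free variable, and a *line* is one with exactly one. A point $v$ is *on* a line $\ell$ if $\ell\subseteq v$.

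In a fixed context, a point $v$ *satisfies the equation for* $Y$ if $F_Y(\vec u,v-Y)=v_Y$. Specifying the equations thus amounts to *selecting* one point on each line. A point $v$ *solves* $a$ if $a\subseteq v$ and $v$ satisfies the equation for every variable free in $a$. Three immediate facts are used throughout:

- If $v$ solves $a$ and $a\subseteq b\subseteq v$, then $v$ solves $b$.
- If $v$ solves $a$ and $b$, then $v$ solves $a\cap b$.
- Every point and every line has exactly one solution.

Let $\mathcal T$ be the class of all models over $\mathcal S$. Let $\mathcal T_{\rm uniq}$ consist of those in which every intervention has exactly one solution in every context. Let $\mathcal T_{\rm rec}\subseteq\mathcal T_{\rm uniq}$ consist of the *recursive* models, whose variables can be ordered so that each $F_Y$ depends only on the context and earlier variables.

**Syntax.** An *atom at* $a$ is an expression $[a]X(\vec u){=}x$. The language $\mathcal L_{\rm uniq}$ consists of the Boolean combinations of atoms. I suppress $\vec u$; unless stated otherwise, the atoms in an axiom share one context. There are two abbreviations. For a point $v$, $E_Y(v)$ is the atom $[v-Y]Y{=}v_Y$. For $a\subseteq b$, $[a]b$ is the conjunction of the atoms $[a]Y{=}y$ with $(Y,y)\in b\setminus a$. Empty conjunctions are true and empty disjunctions are false.

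**Semantics.** The atom $[a]X{=}x$ is true in a model if every solution $v$ of $a$ has $v_X=x$. In particular, $E_Y(v)$ says that $v$ satisfies the equation for $Y$. If $a$ has no solution, every atom at $a$ is true.

**Example 2.1:** Take binary variables with equations $W=Y$, $Z=Y$, and $Y=Z\wedge\neg W$. The only solution of $\emptyset$ is the zero point. After $W$ is set to $0$, both $Y=Z=0$ and $Y=Z=1$ are solutions. Thus $[\emptyset]W{=}0$ and $[\emptyset]Y{=}0$ hold, but $[\{(W,0)\}]Y{=}0$ does not. So the composition axiom (C3 below) fails in $\mathcal T$, contrary to a remark in [Halpern 1998, Section 3]. Halpern's theorems do not depend on that remark. ∎

## 3 COMPLETE AXIOMATIZATIONS

Every system below contains all propositional tautologies and has modus ponens as its only rule. It is *sound and complete* for a class of models if it proves exactly the formulas true in all models of the class.

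I begin with $\mathcal T_{\rm uniq}$ and $\mathcal T_{\rm rec}$. For finite ranges, Halpern's axioms for $\mathcal T_{\rm uniq}$ are as follows.

**C1.** $\neg([a]X{=}x\wedge[a]X{=}x')$, if $x\ne x'$. (equality)

**C2.** $\bigvee_{x\in V_X}[a]X{=}x$, if $V_X$ is finite. (definiteness)

**C3.** $[a]W{=}w\wedge[a]X{=}x\Rightarrow[a+(W,w)]X{=}x$. (composition)

**C4.** $[a]X{=}x$, if $(X,x)\in a$. (effectiveness)

**C5.** $[a+(W,w)]Y{=}y\wedge[a+(Y,y)]W{=}w\Rightarrow[a]Y{=}y$, if $W\neq Y$. (reversibility)

He suggests that infinite ranges can be handled by restricting C2 to the finite ones, as written here. That is not quite enough.

**Example 3.1:** Let $X$ and $Y$ range over $\mathbb N$. Declare true the instances of C4, together with $[\emptyset]Y{=}0$ and $[\{(Y,0)\}]X{=}0$, and declare all other atoms false. This satisfies C1–C5. But in $\mathcal T_{\rm uniq}$ the two extra atoms imply $[\emptyset]X{=}0$, so C1–C5 are incomplete. ∎

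The repair is to use composition in both directions, as in Galles and Pearl's equational formulation. Halpern's recursiveness axiom C6 is adjusted in the same way.

**C3′.** $[a]W{=}w\Rightarrow([a]X{=}x\Leftrightarrow[a+(W,w)]X{=}x)$.

**C6′.** $\neg(\delta_1\wedge\dots\wedge\delta_k)$, where $k\geq2$, the variables $X_1,\dots,X_k$ are distinct, $X_{k+1}=X_1$, and $\delta_i$ is
$$\neg\big([a_i]X_{i+1}{=}x_i\Leftrightarrow[a_i+(X_i,w_i)]X_{i+1}{=}x_i\big).$$
Different $\delta_i$ may use different contexts.

Let $\mathrm{AX}'_{\rm uniq}$ consist of C1, C2, C3′, C4, and C5. Let $\mathrm{AX}'_{\rm rec}$ consist of C1, C2, C3′, C4, and C6′.

For $\mathcal T$, we must say that every false atom has a counterexample, even though the counterexample may use values that we have not named. A *box* $D$ is a family of finite sets $D_X\subseteq V_X$ with $|D_X|\ge2$, such that $D_X=V_X$ whenever $V_X$ is finite. Let $P_D$ be the set of interventions with values in $D$. A *$D$-atom* is an atom $[a]X{=}x$ with $a\in P_D$ and $x\in D_X$. The *trace* of a point $v$ is $\{(X,v_X):v_X\in D_X\}$. Thus the traces are the members of $P_D$ whose free variables all have infinite range.

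For a trace $t$ and $c\subseteq t$, define the formula $\mathrm{Ok}(c,t)$ as follows.

- If $t$ is a point, it is the conjunction of $E_Y(t)$ over all $Y$ free in $c$.
- Otherwise, it is the conjunction of $\neg[b]Y{=}y$ over all $D$-atoms with $c\subseteq b\subseteq t$ and $(Y,y)\notin t$.

Intuitively, nothing forbids a solution of $c$ with trace $t$. Let $\mathrm{AX}_{\rm all}$ consist of two schemes.

**A1.** $\big(\bigwedge_{Y\text{ free in }a}E_Y(v)\big)\Rightarrow\neg[a]X{=}x$, if $v\supseteq a$ is a point with $v_X\ne x$. (solutions)

**A2.** For each box $D$,
$$\bigvee_\gamma\ \bigwedge_{D\text{-atoms }[a]X=x}\Big(\neg[a]X{=}x\Rightarrow\bigvee_{(c,t)}\mathrm{Ok}(c,t)\Big).\qquad\text{(witnesses)}$$
Here $\gamma$ ranges over the functions that choose some $\gamma(t)\subseteq t$ for each trace $t$ that is a line. The inner disjunction ranges over the pairs such that $t$ is a trace, $c\subseteq a\subseteq t$, $(X,x)\notin t$, and $c=\gamma(t)$ if $t$ is a line.

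The function $\gamma$ is needed because a line has only one solution. Counterexamples whose traces are the same line must be the same point.

**Theorem 3.2:** *For every signature, $\mathrm{AX}_{\rm all}$, $\mathrm{AX}'_{\rm uniq}$, and $\mathrm{AX}'_{\rm rec}$ are sound and complete for $\mathcal L_{\rm uniq}$ over $\mathcal T$, $\mathcal T_{\rm uniq}$, and $\mathcal T_{\rm rec}$, respectively.*

The instances of A2 grow with $D$. As Section 4 shows, such growth is unavoidable in general. It can be avoided if the ranges are all finite or all infinite. For finite ranges, consider the following axioms.

**A3.** $\bigvee_{y\in V_Y}[\ell]Y{=}y$, if $\ell$ is a line with free variable $Y$. (definiteness on lines)

**A4.** $\displaystyle\bigwedge_{v\in R}E_Z(v)\wedge\bigwedge_{v\in R,\ v_X\ne x}\neg E_{Y(v)}(v)\Rightarrow[a]X{=}x$. (exhaustion)

In A4, $Z$ is a variable of largest range among those free in $a$. The set $R$ consists of one point on each line $\ell\supseteq a$ with free variable $Z$, and each $Y(v)$ is free in $a$. Let $\mathrm{AX}_{\rm fin}$ consist of C4, A1, A3, and A4.

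For infinite ranges, the axioms are much closer to those of Galles and Pearl.

**A5.** $[a]b\wedge[b]X{=}x\Rightarrow[a]X{=}x$, if $a\subseteq b$. (cut)

**A6.** $[a]Y{=}y\wedge[a]Y{=}y'\Rightarrow[a]X{=}x$, if $y\ne y'$. (vacuity)

**A7.** $\neg([t]Y{=}y\wedge[t]Y{=}y')$, if $y\ne y'$ and $t$ is a point or line. (restricted equality)

**A8.** $\displaystyle\bigwedge_{i=1}^k\big([a_i]t\wedge\neg[a_i]Y_i{=}y_i\big)\wedge[b]X{=}x\Rightarrow[t]X{=}x$. (merging)

In A8, $t$ is a point or line, $1\le k\le n$, each $a_i\subseteq t$, and $a_1\cap\dots\cap a_k\subseteq b\subseteq t$. A5 is the cut principle of nonmonotonic logic [Kraus, Lehmann, and Magidor 1990], while A8 does the work of both composition and reversibility. Let $\mathrm{AX}_{\rm inf}$ consist of C4 and A5–A8.

**Theorem 3.3:** *For $\mathcal L_{\rm uniq}$ over $\mathcal T$, the system $\mathrm{AX}_{\rm fin}$ is sound and complete if all ranges are finite, and $\mathrm{AX}_{\rm inf}$ is sound and complete if all ranges are infinite.*

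## 4 THE SIZE OF THE AXIOMS

The *width* of a formula is the number of distinct atoms in it. The width of a system is the supremum of the widths of its axioms, not counting tautologies. Apart from C2, the axioms of $\mathrm{AX}'_{\rm uniq}$ have width at most $3$, and C6′ has width at most $2n$.

Let $w(\mathcal S)$ be the least width of a sound and complete system for $\mathcal L_{\rm uniq}$ over $\mathcal T$. The axioms need not be generated by schemes, or even form a computable set.

**Theorem 4.1:** *There is an absolute constant $\varepsilon>0$ such that the following hold.*

*(a) Suppose that all ranges are finite. Let $q=\max_X|V_X|$ and $M=q^{-1}\prod_X|V_X|$. Then*
$$\max(q,\varepsilon M)\le w(\mathcal S)\le\max(q,2M+1).$$

*(b) If all ranges are infinite and $n\ge3$, then $\lfloor n^2/4\rfloor\le w(\mathcal S)\le n^2+n+2$.*

*(c) If $\mathcal S$ has one variable with three values and four variables with range $\mathbb N$, then $w(\mathcal S)=\infty$.*

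For binary variables, giving up unique solutions therefore raises the width from at most $3$ to $\Theta(2^n)$. Part (c) excludes every finite list of schemes whose instances, like those of C1–C5, have width bounded in terms of the signature.

Halpern argued on grounds of expressiveness that $\mathcal L^+$ is the right language for $\mathcal T$. The next theorem measures how much of $\mathcal L^+$ is needed to obtain short axioms.

Take $n$ binary variables and no exogenous ones. For $1\le k\le n$, let $\mathcal L_k$ consist of the Boolean combinations of *basic formulas* $[a]\varphi$, where $\varphi$ is a Boolean combination of equalities that mentions at most $k$ variables. The formula $[a]\varphi$ is true if all solutions of $a$ satisfy $\varphi$. Thus $\mathcal L_n=\mathcal L^+$.

Let BASE consist of tautologies, modus ponens, and the instances in $\mathcal L_k$ of the following axioms of Halpern, which do not concern the equations:

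- $[a](X{=}x\Rightarrow X{\ne}x')$ for $x\ne x'$, $\ [a](X{=}0\vee X{=}1)$, and C4;
- $[a]\varphi\wedge[a](\varphi\Rightarrow\psi)\Rightarrow[a]\psi$;
- $[a]\varphi$ for tautologies $\varphi$.

Let $\lambda(n,k)$ be the least positive $L$ such that adding axioms of length at most $L$ to BASE gives a sound and complete system for $\mathcal L_k$ over $\mathcal T$. A variable name counts as one symbol.

**Theorem 4.2:** *There are absolute constants $c_1,c_2>0$ such that*
$$c_1\,\frac{2^{n-k}}{n\log(n+1)}\ \le\ \lambda(n,k)\ \le\ c_2\,n^2\,2^{n-k}.$$
*In particular, $\lambda(n,k(n))$ is polynomially bounded if and only if $n-k(n)=O(\log n)$.*

## 5 CONCLUSION

The language $\mathcal L_{\rm uniq}$ can be axiomatized over all three classes of causal models, whatever the ranges. Over arbitrary models, the size of the axioms depends sharply on the ranges, and infinite ranges are the easy case. With binary variables, short axioms require consequents that mention almost every variable, as Halpern's reversibility axiom for $\mathcal L^+$ does.

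I have not determined exactly which mixed signatures have finite width. Also, the lower bounds concern systems whose only rule is modus ponens, as in Halpern's paper. They do not cover additional rules of the kind used by Halpern and Peters [2022].

## A PROOFS

A *valuation* is an arbitrary assignment of truth values to atoms. By propositional completeness and compactness, a formula is provable exactly if it is true under every valuation that satisfies the axioms. To prove completeness for a class, it therefore suffices to take such a valuation $\Gamma$ and a box $D$, and find a model in the class that agrees with $\Gamma$ on all $D$-atoms. As in Halpern's proof, the equations are read off from $\Gamma$ where possible. They are built one context at a time.

In these constructions we may assume that the ranges are countable. Otherwise, choose countable sets $V'_X$ with $D_X\subseteq V'_X\subseteq V_X$, infinite whenever $V_X$ is. Let $r$ be a coordinatewise retraction onto these sets. A model with equations $F'_Y$ over the smaller ranges extends by $F_Y=F'_Y\circ r$. The map $r$ takes the solutions of $a$ bijectively to those of $r(a)$. So the extension preserves uniqueness of solutions and the truth values of $D$-atoms. It also preserves recursiveness.

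**Lemma A.1:** *If $\Gamma$ satisfies A1 and the instances of A2 for $D$, then some model agrees with $\Gamma$ on all $D$-atoms.*

**Proof:** Fix a $\gamma$ whose disjunct in A2 is true. Consider all pairs $(c,t)$ such that $t$ is a trace but not a point, $c\subseteq t$, $\mathrm{Ok}(c,t)$ is true, and $c=\gamma(t)$ if $t$ is a line. For each such pair, extend $t$ to a *special point* $v_{c,t}$ using values outside $D$, never using the same value twice for a variable.

We select a point on each line $\ell$. Let $Y$ be its free variable.

Suppose first that $\ell\in P_D$. If some $D$-atom $[\ell]Y{=}y$ is true, then $y$ is unique by A1, and we select $\ell+(Y,y)$. If none is true, apply A2 to one of them. This gives $c\subseteq\ell\subseteq t$ with $\mathrm{Ok}(c,t)$ true. The trace $t$ cannot be a point, since $E_Y(t)$ would then be true. So $t=\ell$, and we select $v_{\gamma(\ell),\ell}$. Conversely, whenever $v_{\gamma(\ell),\ell}$ exists, $\mathrm{Ok}(\gamma(\ell),\ell)$ puts us in this second case.

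A line outside $P_D$ has at most one special point on it. If that point is $v_{c,t}$ and $Y$ is free in $c$, select it. On all remaining lines, select nonspecial points. For those remaining lines whose free variable has infinite range, do this in sequence, never repeating a point.

I claim that the solutions of any $a\in P_D$ are exactly

1. the points $v\in P_D$ with $a\subseteq v$ and $E_Y(v)$ true for all $Y$ free in $a$, and
2. the special points $v_{c,t}$ with $c\subseteq a\subseteq t$.

By construction, a point $v\in P_D$ satisfies the equation for $Y$ exactly if $E_Y(v)$ is true. A special point $v_{c,t}$ does so exactly if $Y$ is free in $c$. This proves the claim for those two kinds of points. If any other point $w$ solves $a$, it is selected on $w-Y$ for each $Y$ with $w_Y\notin D_Y$. If there is only one such $Y$, then $w-Y\in P_D$, and the point selected there is special or lies in $P_D$. If there are two, then $w$ was repeated in the final sequence. Both cases are impossible.

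Now let $[a]X{=}x$ be a $D$-atom. If it is true under $\Gamma$, then solutions of the first kind satisfy $X=x$ by A1, and those of the second kind do so by $\mathrm{Ok}(c,t)$. If it is false, A2 supplies a pair $(c,t)$. Then $t$ (if it is a point) or $v_{c,t}$ (if not) is a solution of $a$ with $X\ne x$. ∎

### Proof of Theorem 3.2

*Arbitrary models.* Completeness follows from Lemma A.1, and A1 is clearly sound. For A2, fix a model. If the trace $t$ is a line with solution $v$, let $\gamma(t)$ be the intersection of all $c\subseteq t$ that $v$ solves. Given a false $D$-atom $[a]X{=}x$, choose a solution $v$ of $a$ with $v_X\ne x$, and let $t$ be its trace. If $t$ is a line, then $v$ is its solution, and we put $c=\gamma(t)\subseteq a$. Otherwise put $c=a$. In both cases $v$ solves every $b$ between $c$ and $t$, so $\mathrm{Ok}(c,t)$ holds.

*Soundness for the other classes.* C1, C2, and C4 are immediate. Under the premise of C3′, the interventions $a$ and $a+(W,w)$ have the same solution. Under the premises of C5, the solutions of $a+(W,w)$ and $a+(Y,y)$ both solve $a+(W,w)+(Y,y)$. So they coincide, and solve $a$. In a recursive model, $\delta_i$ implies that $X_i$ precedes $X_{i+1}$, which gives C6′.

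For completeness, fix $\Gamma$ and $D$. For $a\in P_D$, put
$$s(a)=\{(X,x):[a]X{=}x\text{ is a true $D$-atom}\}.$$
By C1, C2, and C4, this is a trace containing $a$. Repeated use of C3′ gives
$$a\subseteq b\subseteq s(a)\quad\Longrightarrow\quad s(b)=s(a).\tag{1}$$
We need a model in which the solution of each $a\in P_D$ has trace $s(a)$.

*Recursive models.* By C6′, there is an ordering of the variables, common to all contexts, such that setting a variable never changes the truth value of an atom about an earlier variable. Given a point $v$, let $p$ be the part of its trace that precedes $X$. Define $F_X(v-X)$ to be the value of $X$ in $s(p)$. If $X$ is free in $s(p)$, its range is infinite, and we use a fixed value outside $D_X$. This model is recursive.

Let $v$ solve $a\in P_D$. Suppose inductively that the trace of $v$ and $s(a)$ have the same part $p$ before $X$. If $a$ sets $X$, they agree at $X$. Otherwise, $a\cup p$ arises from $p$ by setting variables after $X$, so $s(p)$ agrees at $X$ with $s(a\cup p)$. By (1), $s(a\cup p)=s(a)$. This completes the induction.

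*Unique solutions.* Fix $t$ in the image of $s$. Then $s(t)=t$ by (1). Put
$$c_t=\{(Y,y)\in t:s(t-Y)\ne t\}.$$
I claim that $s(a)=t$ exactly if $c_t\subseteq a\subseteq t$. Necessity follows from (1). For sufficiency, use induction on $|t\setminus a|$, the cases $0$ and $1$ being immediate. If $(Y,y)$ and $(W,w)$ are distinct pairs in $t\setminus a$, the induction hypothesis and C5 give $(Y,y)\in s(a)$. Hence $s(a)=s(a+(Y,y))=t$.

Write $I(c,v)=\{a:c\subseteq a\subseteq v\}$, and call this set a *block* if $v\supseteq c$ is a point. Given a partition of all interventions into blocks, select on each line the top point of its block. Each point $v$ is the top of its own block $I(c,v)$, and satisfies the equation for $Y$ exactly if $Y$ is free in $c$. So $v$ solves exactly the members of its block, and the model is in $\mathcal T_{\rm uniq}$.

Extend each $t$ in the image of $s$ to a point $v_t$, using values outside $D$ without repetition. It suffices to extend the family of blocks $I(c_t,v_t)$ to a partition.

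For an intervention $e$ on the variables of infinite range, the *fiber* of $e$ consists of all interventions whose restriction to those variables is $e$. Call a finite family of disjoint blocks *tidy* if every fiber is either covered by the family or meets at most one block. The initial family is tidy. It partitions $P_D$, which is a union of fibers, and every other fiber involves a value outside $D$.

We can enlarge a tidy family to cover any uncovered fiber, say that of $e$. Identify this fiber with the set of interventions on the variables of finite range. If a block meets it, the intersection has the form $I(c',v')$, where $v'$ sets all those variables. For each such variable $Y$, choose a default value, equal to $v'_Y$ exactly if $Y$ is free in $c'$. If no block meets the fiber, choose the defaults arbitrarily. Group the members of the fiber by the result of filling in the defaults. This partitions it into sets $I(c'',v'')$, one of which is $I(c',v')$ when that set exists.

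For each uncovered part, add the block $I(c''\cup e,\ v''\cup e\cup f)$, where $f$ gives previously unused values to the infinite-range variables free in $e$. Any other fiber met by this block involves a pair from $f$, and so meets no other block. The family thus stays tidy. Treating the countably many fibers in turn gives the partition. ∎

### Proof of Theorem 3.3

*Finite ranges.* A3 is clearly sound. The first conjunction in A4 implies that every solution of $a$ lies in $R$, and the second excludes the members of $R$ with $X\ne x$. So A4 is sound.

Let $\Gamma$ satisfy $\mathrm{AX}_{\rm fin}$. By A1 and A3, there is a model $T$ in which $v$ satisfies the equation for $Y$ exactly if $E_Y(v)$ is true under $\Gamma$. By A1, every atom true under $\Gamma$ holds in $T$. Conversely, suppose that $[a]X{=}x$ holds in $T$. If $a$ is a point, C4 makes it true under $\Gamma$. Otherwise, choose $Z$ as in A4, and let $R$ consist of the points extending $a$ that satisfy the equation for $Z$. Each $v\in R$ with $v_X\ne x$ violates the equation for some variable $Y(v)$ free in $a$. So A4 applies.

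*Infinite ranges.* A5–A7 are sound by the facts in Section 2. Under the premises of A8, each $a_i$ has a solution, and that solution extends $t$. It is therefore the unique solution $v$ of $t$. Thus $v$ solves $\bigcap_i a_i$, and hence $b$, so $v_X=x$.

Let $\Gamma$ satisfy $\mathrm{AX}_{\rm inf}$. By Lemma A.1, it suffices to verify A1 and A2.

For A1, suppose that $a\subseteq v$, that $E_Y(v)$ is true for all $Y$ free in $a$, and that $[a]X{=}x$ is true. Apply A8 with $t=v$ and $b=a$. Take the $a_i$ to be the lines $v-Y$ with $Y$ free in $a$, or take $a_1=v$ if $a=v$. The negative premises are supplied by A7. We obtain $[v]X{=}x$, so $v_X=x$ by C4 and A7.

For A2, fix $D$. Call $a\in P_D$ *live* if some $D$-atom at $a$ is false. For live $a$, define $s(a)$ as in the previous proof. By A6 and C4, it is an intervention containing $a$. It is a trace because all ranges are infinite. By A5,
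$$\text{if }a\subseteq b\subseteq s(a)\text{ and }[b]Y{=}y\text{ is a true $D$-atom, then }(Y,y)\in s(a).\tag{2}$$
For a line $t\in P_D$, let $\gamma(t)$ be the intersection of the live $a$ with $s(a)=t$, or $t$ if there are none. Given a false $D$-atom $[a]X{=}x$, put $t=s(a)$, so that $(X,x)\notin t$.

- If $t$ has at least two free variables, then $\mathrm{Ok}(a,t)$ holds by (2).
- If $t$ is a line, then $\gamma(t)\subseteq a$ is the intersection of at most $n$ live interventions $a_i$ with $s(a_i)=t$. By A8, a true $D$-atom $[b]Y{=}y$ with $\gamma(t)\subseteq b\subseteq t$ yields $[t]Y{=}y$. Then (2) gives $(Y,y)\in t$. So $\mathrm{Ok}(\gamma(t),t)$ holds.
- If $t$ is a point, let $Y$ be free in $a$. Apply A8 to the line $t-Y$, with $k=1$ and $a_1=b=a$. From $[a]Y{=}t_Y$ we get $E_Y(t)$. So $\mathrm{Ok}(a,t)$ holds. ∎

### Proof of Theorem 4.1

The upper bounds come from counting atoms in Theorem 3.3. In A4 we have $|R|\le M$, and A1 has width at most $n+1\le2M+1$. A8 has width at most $n(n+1)+2$.

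The lower bounds use a method familiar from database dependencies [Casanova, Fagin, and Papadimitriou 1984] and conditional independence [Studený 1992].

**Lemma A.2:** *Suppose that $\Gamma$ falsifies some valid formula, but on every set of fewer than $w$ atoms it agrees with some model. Then $w(\mathcal S)\ge w$.*

**Proof:** $\Gamma$ satisfies all tautologies and all valid formulas of width less than $w$. Hence it satisfies everything derivable from them by modus ponens. ∎

I work in one context. In all other contexts, the valuations and models below follow one fixed model.

**Part (a).** List the variables as $X_1,\dots,X_n$, with ranges $\{0,\dots,q_i-1\}$, where $q_1\le\dots\le q_n=q$.

Let $\ell$ set $X_1,\dots,X_{n-1}$ to $1$. For each value $x$ of $X_n$, consider the model whose equations are constantly $0$, except that $F_{X_n}(\ell)=x$. If $a\subsetneq\ell$, no solution of $a$ lies on $\ell$. So these models differ only on the $q$ atoms $[\ell]X_n{=}x$. Make all those atoms false and give the other atoms their common values. This valuation violates A3, but differs from the model for $x$ only on $[\ell]X_n{=}x$. Hence $w(\mathcal S)\ge q$.

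If $n\le2$, then $M\le q$ and we are done. Assume that $n\ge3$. The plan is to build a model with about $M$ near-solutions, each of which can be turned into a solution, in such a way that each atom at a nonempty intervention detects only a bounded number of these changes.

*A code.* For a point $v$, put $h_0=0$ and $h_i=(h_{i-1}+v_i)\bmod q_i$. Call $v$ a *code point* if $h_n=0$. Since $h_{i-1}<q_i$, changing only $v_j$ changes $h_i$ for every $i\ge j$. So each line has at most one code point on it.

Let $m(a)$ be the number of code points extending $a$. Suppose that some code point $v$ extends $a$, that the set $S$ of indices free in $a$ is nonempty, and that $j=\max S$. For any values of the coordinates in $S\setminus\{j\}$, we can choose coordinate $j$ so that $h_j$ has the same value as at $v$. The result is a code point. Therefore
$$m(a)=\prod_{i\in S\setminus\{j\}}q_i\ \ge\ 2^{|S|-1}.\tag{3}$$
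In particular, $m(\emptyset)=M$. If $|S|\geq 2$ and $i\in S$, then $m(a+(X_i,x))$ is either $0$ or, by (3), a product of all but one of these factors. So
$$m(a+(X_i,x))\le m(a)/2.\tag{4}$$

*The models.* Call a code point $v$ *marked* if $v_1\ne0$. By (4), at least $M/2$ points are marked. Give each marked $v$ a direction $\sigma(v)\in\{1,\dots,n\}$, and define $T$ as follows.

- On a line with no code point, select the point whose free coordinate is $0$.
- On the line $v-X_i$ through a code point $v$, select $v$, unless $v$ is marked and $\sigma(v)=i$. In that case select another point; if $i=1$, take the one with first coordinate $0$.

For marked $v$, obtain $T_v$ from $T$ by selecting $v$ on the line $v-X_{\sigma(v)}$. A code point $u\supseteq a$ solves $a$ in $T$ exactly if it is unmarked or $a$ sets $X_{\sigma(u)}$. It then solves $a$ in every $T_v$ too.

In $T$, a point with nonzero first coordinate that satisfies the equation for $X_1$ is marked, and so violates some equation. Hence $[\emptyset]X_1{=}0$ holds in $T$. Let $\Gamma$ agree with $T$, except that this atom is false. The true atoms $E_Y(u)$ determine $T$, so the formula saying that they jointly imply $[\emptyset]X_1{=}0$ is valid. It is false under $\Gamma$.

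The unmarked code points solve $\emptyset$. By (4), applied to $a=\{(X_1,0)\}$, they take at least two values on each of $X_2,\dots,X_n$. Also, $v$ solves $\emptyset$ in $T_v$. Thus all atoms at $\emptyset$ are false, both under $\Gamma$ and in every $T_v$.

*Choosing the directions.* Let $m_0\ge1$ be a constant to be fixed below. Call $a$ *large* if $a\ne\emptyset$ and $m(a)>m_0$. Call a large $a$ *safe* if the code points solving it in $T$ take at least two values on each free variable. In that case, the true atoms at $a$ are just the instances of C4, both in $T$ and in every $T_v$.

Choose the directions independently and uniformly. Let $a$ be large, with $m=m(a)$ and $d$ free variables. Then $2\le d\le n-1$, and $d\le1+\log_2m$ by (3). If $a$ is unsafe, there are a free variable $X_i$ and a value $x$, taken by one of the $m$ code points, such that no code point with $X_i\ne x$ solves $a$. By (4), at least $m/2$ such code points extend $a$. Each fails to solve $a$ with probability at most $d/n$. Hence
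$$\Pr(a\text{ is unsafe})\le dm\,(d/n)^{m/2}.$$

For $j\ge d+1$ we have
$$\frac j{j-d}\le1+\frac{d^2}{j-1}\le\Big(\frac j{j-1}\Big)^{d^2}.$$
Multiplying over $j=d+1,\dots,n$ gives $\binom nd\le(n/d)^{d^2}$. If $m/2\ge d^2$, it follows from $d/n\le d/(d+1)$ that
$$\binom nd\Pr(a\text{ is unsafe})\le dm\,\exp\Big(-\frac{m/2-d^2}{d+1}\Big).$$
Since $d\le1+\log_2m$, there is an absolute constant $m_0$ such that, for all $m>m_0$, we have $m/2\ge d^2$ and the right-hand side is at most $1/(2m)\le2^{-d}$.

A point extends $\binom nd$ interventions with $d$ free variables. So it extends a large unsafe intervention with probability at most $\sum_{d\ge2}2^{-d}=1/2$. We can therefore fix $\sigma$ and a set $G$ of at least $M/4$ marked points, none of which extends a large unsafe intervention.

*Conclusion.* Suppose that $v\in G$ and that $T_v$ disagrees with $\Gamma$ on an atom at $a$. Then $a\neq\emptyset$. Also $a\subseteq v$, since $T$ and $T_v$ differ only on a line through $v$. Finally, $a$ is not large, since it would then be safe. So a given atom distinguishes $\Gamma$ from $T_v$ for at most $m_0$ points $v\in G$. Lemma A.2 gives $w(\mathcal S)\ge M/(4m_0)$.

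**Part (b).** Name one value of each variable $0$. Let $k=\lceil n/2\rceil$, and choose distinct variables $Z,Y_1,\dots,Y_k$. Let $t$ set every variable except $Z$ to $0$, and let $a_j=\{(Y_i,0):i\ne j\}$. Put $s(a_j)=t$, and put $s(a)=a$ for all other nonempty $a$. Let $\Gamma$ make every atom at $\emptyset$ true, and, for $a\ne\emptyset$, make $[a]X{=}x$ true exactly if $(X,x)\in s(a)$. Since $\bigcap_ja_j=\emptyset$, this violates A8 with $b=\emptyset$ and $X=Z$.

There are $k(n-k)=\lfloor n^2/4\rfloor$ atoms $[a_i]W{=}0$ with $(W,0)\in t\setminus a_i$. Make any one of them false, so that now $s(a_i)=t-W$. I claim that the result satisfies $\mathrm{AX}_{\rm inf}$.

C4, A6, and A7 are clear. An instance of A5 is trivial if $a=\emptyset$ or $a=b$. In any other instance with true premises, $a$ is some $a_j$ and $a\subsetneq b\subseteq s(a)$. Then $s(b)=b\subseteq s(a)$, and the conclusion holds.

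Now take an instance of A8 with true premises, involving a point or line $t'$ and interventions $a'_l$. Each $a'_l$ is nonempty and satisfies $a'_l\subseteq t'\subseteq s(a'_l)$. If all of them equal $t'$, then $b=t'$, and the conclusion is a premise. Otherwise, since $s(a_i)$ has two free variables, we have $t'=t$, and each $a'_l$ is either $t$ or some $a_j$ with $j\ne i$. All of these contain $(Y_i,0)$, so $b\ne\emptyset$. Thus $s(b)\subseteq t=s(t)$, and the conclusion holds.

By the proof of Theorem 3.3, the modified valuation agrees with some model on any finite set of atoms. A set of fewer than $\lfloor n^2/4\rfloor$ atoms omits one of the atoms that we may change. So Lemma A.2 applies.

**Part (c).** Let $B$ have range $\{0,1,2\}$, and let $Y_1,Y_2,W,Z$ have range $\mathbb N$. For every $g\geq3$, there is a finite 3-regular graph with no cycle shorter than $g$ [Erdős and Sachs 1963]. By passing to its bipartite double cover, we may assume that it is bipartite. By König's edge-coloring theorem, its edges can be colored $0,1,2$ so that each vertex meets each color once.

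Number the vertices. Identify vertex $i$ on the first side with the intervention $\{(Y_1,i)\}$, and vertex $j$ on the second side with $\{(Y_2,j)\}$. Identify an edge $ij$ of color $\beta$ with the line
$$\{(B,\beta),(Y_1,i),(Y_2,j),(W,0)\}.$$
Let $\Gamma$ make exactly the following atoms true:

1. the instances of C4, and $[\ell]B{=}0$ for every line $\ell$ with free variable $B$;
2. all atoms at $\emptyset$;
3. for each vertex $p$, the atom $[p]W{=}0$ and the three atoms $[p+(B,\beta)]Y{=}y$, where $\{(Y,y)\}$ is the neighbor of $p$ along color $\beta$.

Suppose that a model satisfies the atoms in item 3, the formulas $\neg[p]B{=}\beta$ for all $p$ and $\beta$, and both $[\emptyset]B{=}0$ and $[\emptyset]B{=}1$. Each solution of a vertex $p$ lies on an edge at $p$, and is the unique solution of that edge. The solutions of $p$ take at least two values of $B$, so they use at least two edges. No edge is used by both of its ends, for its solution would then solve $\emptyset$, which has no solution. Hence there are at least twice as many edges as vertices, which is impossible in a 3-regular graph. So $\Gamma$ falsifies a valid formula.

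Now take fewer than $g$ atoms, and let $J$ be the set of vertices that occur as their interventions. Then $J$ induces a forest. Root its components, and assign to each $p\in J$ all its edges in the graph except the one to its parent. Each $p\in J$ receives at least two edges, and no edge is assigned twice. Obtain $\Gamma'$ from $\Gamma$ by making all atoms at vertices outside $J$ true. This changes none of the given atoms. Choose a box $D$ containing their values, with $0$ and all vertex numbers included for each variable of infinite range. It remains to check the hypotheses of Lemma A.1 for $\Gamma'$.

The atom $E_Y(v)$ is true only if $Y=B$ and $v_B=0$. So the premise of A1 holds only if $a=v$, or $a=v-B$ and $v_B=0$. In both cases the conclusion holds.

For A2, put $\gamma(t)=p$ if $t$ is an edge assigned to $p$, and put $\gamma(t)=t-B$ for every other trace that is a line. Then $\gamma(t)\subseteq t-B$. Moreover, $\mathrm{Ok}(\gamma(t),t)$ always holds. Indeed, apart from C4, the only true atoms at interventions between $\gamma(t)$ and $t$ are those of item 3 that describe the assigned edge $t$. Let $[a]X{=}x$ be a false $D$-atom. Then $a$ is neither $\emptyset$ nor a vertex outside $J$, and there are four cases.

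- If $a=p\in J$, two edges assigned to $p$ intersect in $p+(W,0)$. So one of them, $t$, omits $(X,x)$. Use the pair $(p,t)$.
- If $a=p+(B,\beta)$ for a vertex $p$, let $t$ be the union of $a$ and the neighbor of $p$ along color $\beta$. Use $(a,t)$.
- If $a$ is a point, use $(a,a)$. If it is a line with free variable $B$, use $(a,a+(B,0))$.
- Otherwise, let $t=a$ if $a$ sets $B$, and let $t=a+(B,\beta)$ with $(B,\beta)\ne(X,x)$ if not. If $t$ is a line, use $(\gamma(t),t)$. If not, use $(a,t)$; the only true atoms at $a$ and $t$ are instances of C4.

Thus A2 holds. Lemmas A.1 and A.2 give $w(\mathcal S)\ge g$ for every $g$. ∎

### Proof of Theorem 4.2

Valuations now assign truth values to basic formulas. I identify an assignment $p$ with the conjunction of its equalities.

*Upper bound.* For each line $\ell$ with free variable $Y$, add an axiom saying that exactly one of $[\ell]Y{=}0$ and $[\ell]Y{=}1$ holds. For each $a$ and each assignment $p$ to exactly $k$ variables, add
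$$\neg[a]\neg p\ \Leftrightarrow\bigvee_{\text{points }v\supseteq a,\ v\supseteq p}\ \ \bigwedge_{Y\text{ free in }a}E_Y(v).$$
These axioms are sound and have length $O(n^22^{n-k})$. A valuation satisfying them determines a model, with which it agrees on all formulas $[a]\neg p$.

Given $[a]\varphi$, choose a set $K$ of $k$ variables that includes those in $\varphi$. Normal modal reasoning in BASE, with all consequents confined to $K$, proves that $[a]\varphi$ is equivalent to the conjunction of $[a]\neg p$ over the assignments $p$ to $K$ that falsify $\varphi$. So a valuation that also satisfies BASE agrees with the model on all formulas.

*Lower bound.* By taking $c_1$ small, we may assume that $n-k\ge2$. Let $p$ set $X_1,\dots,X_k$ to $0$. Take as code points those with an even number of ones, so that each line has exactly one. Mark the $2^{n-k-1}$ code points that extend $p$, and give each a direction $\sigma(v)$. Let $T$ select the code point on every line, except that for marked $v$ it selects the other point $v'$ on $v-X_{\sigma(v)}$. Let $T_v$ select $v$ on that line instead.

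In $T$, no solution of $\emptyset$ extends $p$. A marked point violates the equation in its direction. An odd point extending $p$ violates the equation for $X_1$, since its neighbor in that direction is an unmarked code point.

On the other hand, every assignment $p'\ne p$ to $k$ variables extends to an unmarked code point. If necessary, set to $1$ a variable of $p$ that $p'$ leaves free, and then fix the parity with another variable. Hence, in each $T_v$, the solutions of $\emptyset$ realize every assignment to $k$ variables.

Let $\Gamma$ agree with $T$ at nonempty interventions, and make $[\emptyset]\varphi$ true exactly if all points satisfy $\varphi$. Then $\Gamma$ satisfies BASE and agrees with every $T_v$ at $\emptyset$. It falsifies the valid formula saying that the atoms $E_Y(u)$ true in $T$ jointly imply $[\emptyset]\neg p$.

We choose $\sigma$ by a counting argument of the kind used for Occam's razor in learning theory [Blumer et al. 1987]. Let $A=n+O(1)$ be the size of the alphabet. For $\theta=[a]\varphi$ with $a\ne\emptyset$, let $R(\theta)$ be the set of marked points that extend $a$ and falsify $\varphi$. With independent uniform directions, each of these solves $a$ with probability at least $1/n$. So $\theta$ holds in $T$ with probability at most $e^{-|R(\theta)|/n}$. There are at most $A^L$ formulas of length $L$, and $\sum_{L\ge1}A^L(3A)^{-L}<1$. We can therefore fix $\sigma$ so that every such $\theta$ true in $T$ satisfies
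$$|R(\theta)|\le n|\theta|\ln(3A).$$

Passing from $T$ to $T_v$ can add only the solution $v$ and remove only the solution $v'$. If $\theta$ is true in $T$, it can become false only for $v\in R(\theta)$. If $\theta$ is false in $T$, fix a counterexample; then $\theta$ can become true only if $v$ is one of the $n$ neighbors of that counterexample. In either case, $\theta$ distinguishes $\Gamma$ from at most $n|\theta|\ln(3A)$ of the models $T_v$.

It follows that if $nL\ln(3A)<2^{n-k-1}$, every formula of length at most $L$ has the same truth value under $\Gamma$ as in some $T_v$. Thus $\Gamma$ satisfies BASE and all valid formulas of length at most $L$, and yet falsifies a valid formula. Hence $\lambda(n,k)\ge2^{n-k-1}/(n\ln(3A))$. ∎
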